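# Exact Localization from Nearest-Neighbor Distances in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of $n$ random points from the distances between near neighbors. Existing guarantees for the standard semidefinite relaxation rely on large cliques and require an expected degree that is exponential in the dimension $d$. For uniform points on $\mathbb S^d$, we prove that the relaxation is exact once the expected degree exceeds $d\min\{d,\log n\}^{O(1)}\log n$, up to a constant. Thus $d\,\mathrm{polylog}(n)$ neighbors suffice in every dimension, while $d+1$ are always necessary. A logarithmic factor is unavoidable: for $C\log n\le d\le n^{1/20}$, the relaxation fails below degree $cd\log n$. For uniform points in a convex body, degree $d^{O(1)}\log n$ determines all points away from the boundary. The main step replaces cliques by thin spherical shells, on which we construct exact positive semidefinite stress matrices.

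## 1 Introduction

Many methods in unsupervised learning keep only the distances from each data point to its near neighbors and rebuild the global geometry from them. Examples include maximum variance unfolding (Weinberger and Saul, 2006), sensor network localization (Biswas and Ye, 2004), and the completion of a similarity matrix from its largest entries (Saul, 2022). The usual convex approach looks for a positive semidefinite Gram matrix that agrees with the measurements, with no constraint on its rank. It is exact precisely when the measured distances determine the points among configurations of every dimension (So and Ye, 2007). This property is called *universal rigidity*.

We study it for random geometric graphs. The points $x_1,\dots,x_n$ are independent and uniform on a $d$-dimensional sphere or convex body, and a distance is measured when it is at most $\theta$. Let $k$ be the expected degree. Each point has $d$ unknown coordinates, so $k$ must be at least of order $d$. The known sufficient conditions are exponentially larger.

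**Localization through cliques.** Classical arguments partition the domain into cells small enough for adjacent cells to form a clique, and then glue cliques that share $d+1$ points (Aspnes et al., 2006; Zhu, So and Ye, 2010). Javanmard and Montanari (2013) build a stress matrix from overlapping cliques and prove exact and stable recovery in the cube at degree $e^{\Theta(d)}\log n$. Liu et al. (2024) use the orthants as cliques to complete a Gram matrix of rank at most $\frac12\log n$ from its nonnegative entries. They ask for a theory that matches the much better behavior seen in experiments.

The exponential loss comes from the geometry of balls. In $\mathbb R^d$, two neighbors of a point are adjacent with probability roughly $(3/4)^{d/2}$ (Dall and Christensen, 2002). At degree polynomial in $d$, a typical vertex therefore belongs to no triangle. This raises the question addressed here:

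> *How many nearest-neighbor distances does semidefinite localization need when the dimension is allowed to grow?*

On the sphere, we answer it up to powers of $\log n$, simultaneously for all $d$.

**Matrix completion and rigidity.** If the measured pairs are sampled independently of the points, $d\,\mathrm{polylog}(n)$ measurements per point suffice (Gross, 2011; Tasissa and Lai, 2019). Those proofs use that independence throughout. In our setting the graph is a function of the unknown points, and in high dimension almost all measured distances are nearly equal. Villányi (2023) proves that $d(d+1)$-connected graphs are generically globally rigid in $\mathbb R^d$. This gives uniqueness in the correct dimension, but says nothing about the relaxation.

**Spectral recovery of latent positions.** Li and Schramm (2023) and Fernandez V and Zhu (2026) estimate high-dimensional latent vectors from the unweighted graph. Their estimates are approximate and require $d\gg\log(n/k)$. We use the kernel matrix estimate of the latter paper as one concentration tool. Our main difficulty lies in the range $\log\log n\ll d\lesssim\log n$ with polylogarithmic degree. There the dimension is too large for cliques and too small for the linear part of the kernel to dominate the higher harmonics.

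## 2 Main results

### 2.1 Points on the sphere

Let $x_1,\dots,x_n$ be independent and uniform on $\mathbb S^d\subset\mathbb R^{d+1}$, and let $X$ be the matrix with these rows. Join $i$ and $j$ when $|x_i-x_j|\le\theta$. Let $p$ be the edge probability and put $k=np$. The relaxation asks for a matrix $M$ with

$$
M\succeq0,\qquad M_{ii}=1,\qquad M_{ij}=1-\tfrac12|x_i-x_j|^2\quad\text{for every edge }ij. \tag{2.1}
$$

**Theorem 2.1 (Exact localization on the sphere).** There is an absolute constant $A$, and for each $D>0$ a constant $C_D$, with the following property. If $n\ge3$, $d\ge1$ and

$$
k\ge C_D\,d\,\min\{d,\log n\}^{A}\log n,
$$

then, with probability at least $1-n^{-D}$, the only solution of (2.1) is $XX^\top$.

Adding measurements preserves uniqueness, and with high probability all degrees are at most $2k$. The theorem therefore also applies when each point reports the distances to its $\lceil 2k\rceil$ nearest neighbors.

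A point with at most $d$ neighbors can be reflected without changing any measurement. Hence the condition is optimal up to a power of $\log n$. The next result shows that the relaxation needs more than this count suggests.

**Theorem 2.2 (Failure below $d\log n$).** There are absolute constants $c,C>0$ such that, if

$$
C\log n\le d\le n^{1/20},\qquad k\le cd\log n,
$$

then, with probability $1-O(1/n)$, the system (2.1) has a positive definite solution in which all but $n^{5/4}$ entries are equal to one another.

**Comparison with Liu et al.** Suppose that we observe the nonnegative entries of the Gram matrix of $n$ standard Gaussian vectors in $\mathbb R^r$. Normalizing by the diagonal gives (2.1) with $p=1/2$ and $d=r-1$. Liu et al. (2024) prove uniqueness among positive semidefinite matrices of rank at most $r$, for $r\le\frac12\log n$. Theorem 2.1 gives uniqueness with no rank constraint for $2\le r\le n/\log^{A+2}n$ and large $n$.

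### 2.2 Points in a convex body

Now let the points be uniform in a convex body $K\subset\mathbb R^d$, with the same rule for edges. Put $p=\operatorname{vol}B(0,\theta)/\operatorname{vol}K$, $k=np$, and

$$
K^\circ=\{x: B(x,2\theta\sqrt d)\subset K\}.
$$

**Theorem 2.3 (Exact localization in a convex body).** There is an absolute constant $A$, and for each $D>0$ a constant $C_D$, with the following property. If $n\ge3$ and $k\ge C_Dd^A\log n$, then, with probability at least $1-n^{-D}$, every configuration in any dimension that has the measured edge lengths preserves all distances between sample points in $K^\circ$.

**Comparison with Javanmard–Montanari.** In the unit cube, Javanmard and Montanari (2013) assume $\theta\ge10\sqrt d\,(\log n/n)^{1/d}$, which makes $k$ roughly $41^d\log n$. To our knowledge, Theorem 2.3 is the first such guarantee with degree subexponential in $d$. It excludes a boundary layer, where the expected degree can drop by a factor $2^d$.

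Their theorem also treats noise, which ours do not. Our exponent $A$ is large and has not been optimized, and its best value remains open.

### 2.3 Proof overview

We certify uniqueness by a *stress matrix*: a positive semidefinite matrix, supported on the graph, whose kernel is spanned by the coordinates of the points.

**A population stress.** Let $P_\ell$ be the normalized Gegenbauer polynomials. The tangent line to $P_\ell$ at $c\in[0,1)$, evaluated at $1$, equals one for $\ell\le1$. We show that it is smaller for all $\ell\ge2$. Averaging over $c$ gives a signed kernel that uses only pairs at almost the maximal edge length, and whose top eigenspace consists of the affine functions.

**Reduction to thin shells.** The spectral gap of this kernel vanishes as $\theta\to0$. We therefore restrict the sample to a thin shell of radius about $\min\{1,\theta\sqrt d\}$. At this radius, a point keeps an inverse-polynomial fraction of its neighbors, and the gap is inverse-polynomial in $d$. Overlapping shells then take the place of overlapping cliques.

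**Exact equilibrium.** The sampled kernel annihilates the coordinates only approximately. We remove the error by a variant of the golfing scheme of Gross (2011) that exposes fresh vertices instead of fresh edges. Each step uses an $L^1$ Korn inequality with a polynomial constant, which we prove by averaging over great circles.

**Large dimension.** These steps give the bound $d^{O(1)}\log n$, which is enough when $d$ is polylogarithmic. For larger $d$, we run the same correction scheme with weights that imitate the complete graph up to harmonic degree two. This makes the dependence on $d$ linear.

**Organization and notation.** Section 3 develops the common tools. Sections 4–6 prove Theorems 2.1 and 2.3, and Section 7 proves Theorem 2.2. The two population inequalities are proved in the appendices. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $\|\cdot\|_{2,\infty}$ for the largest row norm, and $\circ$ for the entrywise product. Unspecified constants $c,C$ are absolute.

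## 3 A layered framework for stress certificates

### 3.1 Certificates and gluing

A *realization* is a configuration in any dimension with the measured edge lengths. In the spherical model it must consist of unit vectors. A set of vertices is *determined* if every realization preserves all distances within it.

A symmetric matrix is *admissible* if its off-diagonal entries vanish on non-edges. A *Laplacian* is a symmetric matrix $S$ with $S\mathbf 1=0$. Its weights $\omega_{ij}=-S_{ij}$ may have either sign. Part (ii) below is the stress criterion of Connelly (1982).

**Lemma 3.1.** Almost surely, the following hold.

(i) If two determined sets share $d+1$ vertices, their union is determined. A vertex with $d+1$ neighbors in a determined set may be added to it.

(ii) Let $X_I$ list the points of a vertex set $I$, and let $S\succeq0$ be admissible on $I$. In the spherical model, $I$ is determined if $\ker S=\operatorname{range}X_I$ and each vertex of $I$ has $d+1$ neighbors in $I$. In the Euclidean model, $I$ is determined if $\ker S=\operatorname{range}[\mathbf 1,X_I]$ and some vertex of $I$ has $d^2$ neighbors in $I$.

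*Proof.* On a determined set, a realization agrees with an isometric embedding of the ambient space, which is linear in the spherical model. Almost surely, any $d+1$ sample points fix this embedding. This proves the first claim of (i). The second follows because the vertex and its $d+1$ neighbors form a determined set.

For (ii), let $X'$ be a realization of $I$. The quantity $\operatorname{tr}(X'^\top SX')$ depends only on the edge lengths, so it is zero. The columns of $X'$ therefore lie in $\ker S$. Thus $x_i'=Px_i$ in the spherical model and $x_i'=Px_i+z$ in the Euclidean model. Put $E=P^\top P-I$.

In the first case, $x_i^\top Ex_j=0$ along edges. The neighbors of $i$ span the space, so $Ex_i=0$ for all $i\in I$. In the second case, $E$ is orthogonal to $(x_i-x_j)(x_i-x_j)^\top$ for one $i$ and $d^2$ values of $j$. Almost surely these matrices span the symmetric matrices. In both cases $E=0$. ∎

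### 3.2 Concentration inputs

The relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) has the following consequence. For $N$ uniform points on a sphere in $\mathbb R^r$ and $0<\pi_0<1$, with probability at least $1-8(2N+1)^{r+1}e^{-N\pi_0/16}$,

$$
\text{every cap of measure }\pi_0\text{ contains between }N\pi_0/2\text{ and }2N\pi_0\text{ points.} \tag{3.1}
$$

The next bound goes back to Rudelson (1999); see also Chen, Gittens and Tropp (2012).

**Lemma 3.2 (Positive sums).** Let $Y_1,\dots,Y_N$ be independent, bounded, positive semidefinite random operators of rank at most $r$ on a Hilbert space. For $q\ge\max\{2,\log(2Nr)\}$,

$$
\Big\|\,\big\|\textstyle\sum_jY_j\big\|\,\Big\|_{L^q}\le2\big\|\textstyle\sum_j\mathbb EY_j\big\|+Cq\,\big\|\max_j\|Y_j\|\big\|_{L^q}.
$$

*Proof.* Call the three norms $a$, $\mu$ and $b$. Symmetrize, and apply the noncommutative Khintchine inequality on the span of the ranges, whose dimension is at most $Nr$. Since $\|\sum Y_j^2\|\le\max_j\|Y_j\|\cdot\|\sum Y_j\|$, this gives $a\le\mu+C\sqrt{qab}$. Solve for $a$. ∎

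The following is a moment form of the decoupling–Chernoff estimate of Fernandez V and Zhu (2026, Section 3), which builds on Kaushik, Romberg and Muthukumar (2025).

**Lemma 3.3 (Kernel matrices).** Let $h$ be a symmetric kernel with $|h|\le b$, $\sup_u\mathbb E_vh(u,v)^2\le s$, and integral operator norm at most $\Lambda$. For $N\ge2$ i.i.d. samples, the matrix $H=(h(u_i,u_j)\mathbf 1_{i\ne j})$ satisfies

$$
\mathbb E\|H\|\le C\big(N\Lambda+\sqrt{Ns\log N}+b\log N\big).
$$

*Proof.* If $I$ is a uniformly random subset of $[N]$, then $H$ is four times the average of its zero-padded $I\times I^c$ block. Hence $\mathbb E\|H\|\le4\mathbb E\|G\|$, where $G=(h(u_i,v_j))$ and the $v_j$ form an independent sample.

Apply Lemma 3.2 three times, with $q\asymp\log N$. First, the Gram matrix $\Gamma$ of the functions $h(u_i,\cdot)$ has norm at most $2N\Lambda^2+Cqs$ in $L^q$. Second, each squared column norm of $G$ is at most $2Ns+Cqb^2$ in $L^q$. Third, given the $u_i$, the columns of $G$ are independent with second-moment matrix $\Gamma$. The lemma bounds $\|GG^\top\|$ in $L^q$ by $C(N^2\Lambda^2+Nsq+b^2q^2)$. ∎

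### 3.3 From approximate to exact equilibrium

Let $Z\in\mathbb R^{N\times r}$ have independent rows of norm at most $\sqrt N$. Consider a graph on $[N]$ in which the adjacency of two vertices is a function of their rows. Split $[N]$ into $T$ *layers*, where $20\log N\le T\le N$.

Let $\mathcal V$ be either the space of symmetric matrices or the space of Laplacians. Put $Z_0=Z$ in the first case, and let $Z_0$ be $Z$ with centered columns in the second.

A *load* is a matrix $F=\Xi Z$ with $\Xi\in\mathcal V$. It is *based on* a family of layers if $\Xi$ is supported on those layers and is a measurable function of their rows. Fix a norm $\nu$ with $N^{-1}\|F\|_{\mathrm F}\le\nu(F)\le\|F\|_{\mathrm F}$.

**Proposition 3.4 (Exact correction).** Let $\mathcal G$ be an event on which $\sigma_{\min}(Z_0)\ge1$. Assume the following.

> **(H)** Let $F$ be a load based on a family of layers, and let $J$ be a further layer. On $\mathcal G$, except for an event of probability at most $\xi$, there is an admissible $\Delta\in\mathcal V$, supported on the family and $J$, with $\|\Delta\|\le B\nu(F)$ and $\nu(F-\Delta Z)\le\nu(F)/2$.

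Take at most $T^2$ loads, each based on at most two layers. On $\mathcal G$, except with probability $2N^2T\xi$, each of these loads $F$ equals $\Delta Z$ for an admissible $\Delta\in\mathcal V$ with $\|\Delta\|\le3B\nu(F)$.

*Proof.* In (H), choose the valid $\Delta$ of least Frobenius norm, or zero if none exists. Then $F-\Delta Z$ is based on the enlarged family. Starting from a load based on two layers, apply (H) to the other layers in turn. The total correction has norm at most $2B\nu(F)$, and the residual has $\nu$-norm at most $2^{2-T}\nu(F)$.

Do this for the given loads and for all *elementary* loads $EZ$. Here $E=(e_i-e_j)(e_i-e_j)^\top$ in the Laplacian case. In the symmetric case, $E=e_ie_j^\top+e_je_i^\top$ with $i<j$, or $E=e_ie_i^\top$. A union bound gives the stated probability, and the rest of the argument is deterministic.

Let $F=\Xi Z$ be any load, and let $\Pi$ project onto $\operatorname{range}Z_0$. The matrix $\Xi'=\Xi\Pi+\Pi\Xi-\Pi\Xi\Pi$ lies in $\mathcal V$, and

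$$
\Xi'Z=F,\qquad\|\Xi'\|_{\mathrm F}\le3\|\Xi\Pi\|_{\mathrm F}\le3\|F\|_{\mathrm F}.
$$

So $F$ is a sum of multiples of elementary loads, whose $\nu$-norms add up to at most $9N^3\nu(F)$. Combining their corrections gives an admissible matrix of norm at most $18BN^3\nu(F)$. It leaves a load of size at most $9N^32^{2-T}\nu(F)\le\nu(F)/2$.

Iterating, every load equals $\Delta Z$ with $\Delta$ admissible and $\|\Delta\|\le36BN^3\nu(F)$. Apply this to the residuals of the given loads, and use $36N^32^{2-T}\le1$. ∎

## 4 Stress matrices on a thin shell

Let $\sigma$ be the uniform measure on $\mathbb S^{d-1}$. Fix $1/(2\sqrt d)\le\beta\le\pi/2$, and let $p_\beta$ be the measure of a cap of angular radius $\beta$.

**Proposition 4.1 (Thin shells).** There are absolute constants $A_0,d_0$ with the following property. Let $d\ge d_0$ and $\varepsilon=d^{-A_0}$, and let $N$ be a multiple of $d^3$ with $d^{A_0}\le Np_\beta\le2d^{A_0}$. Let $Y$ have rows $y_i=\rho_iu_i$, where $\rho_i\in[1-\varepsilon,1]$ are fixed and $u_1,\dots,u_N$ are independent with law $\sigma$. Join $i$ and $j$ when the angle between $u_i$ and $u_j$ is at most $\beta$.

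With probability at least $1/2$, every cap of radius $\beta$ contains more than $d^2$ of the $u_i$, and there is an admissible Laplacian $S\succeq0$ with $\ker S=\operatorname{range}[\mathbf 1,Y]$.

The proof needs two population estimates. Let $P_\ell$ be the Gegenbauer polynomials of $\mathbb S^{d-1}$, normalized by $P_\ell(1)=1$, and define

$$
\Phi_c(P)=P(c)+(1-c)P'(c).
$$

Note that $\Phi_c(P_0)=\Phi_c(P_1)=1$.

**Lemma 4.2 (Tangent-line inequality).** For all sufficiently large $d$, all $\ell\ge2$ and all $0\le c<1$,

$$
\Phi_c(P_\ell)\le1-(1-c)^2/225.
$$

Put $\Theta=[(1-1/d)\beta,\beta]$. Let $Q(u,v)$ be the density, with respect to $\sigma\otimes\sigma$, of a rotation-invariant pair whose angle is uniform on $\Theta$. Let $\mathcal R$ be the space of *rigid fields* $u\mapsto Lu+z$ with $L$ skew-symmetric.

**Lemma 4.3 (Korn inequality).** For $b\in L^1(\sigma;\mathbb R^d)$, put $e_b(u,v)=\langle b(u)-b(v),u-v\rangle$. Then

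$$
\inf_{b_0\in\mathcal R}\|b-b_0\|_{L^1}\le d^{O(1)}\iint Q\,|e_b|\,d\sigma\,d\sigma.
$$

These lemmas are proved in Appendices A and B.

*Proof of Proposition 4.1.* The exponents in $d^{O(1)}$ never depend on $A_0$. We choose $A_0$ large, and then $d_0$ large. Put $\eta=d^{-A_0/8}$, and use $T=d^3$ layers of size $m=N/T$. Since $p_\beta\ge e^{-Cd\log d}$, we have $\log N\le d^2$.

Let $\mathcal G$ be the event that (3.1) holds for caps of radius $\beta$ and that the centered matrix $Y$ has smallest singular value at least one. Its probability tends to one as $d\to\infty$. For the second condition, apply Chebyshev's inequality to the sample mean and covariance.

We repeatedly use the following consequence of Bernstein's inequality, applied to each coordinate.

> **(B)** Consider a sum of at most $N$ independent vectors in $\mathbb R^d$. Suppose each has norm at most $d^{O(1)}/(Np_\beta)$ and is nonzero with probability at most $p_\beta$. Then the sum is within $\eta$ of its mean, except with probability $e^{-d^4}$.

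**Step 1: The population kernel.** The angle between two independent directions has density proportional to $\sin^{d-2}t$. This density increases on $[0,\beta]$ and varies by a bounded factor on $\Theta$. It is therefore at least $cp_\beta/\beta$ on $\Theta$, and $Q\le Cd/p_\beta$.

Let $w$ be the density of $\langle u,v\rangle$. Choose a smooth probability density $\psi$ supported on the interval $\cos\Theta$, with $|\psi|+|\psi'|\le d^{O(1)}$. Define

$$
W(u,v)=\frac{\psi(c)-\big((1-c)\psi(c)\big)'}{w(c)},\qquad c=\langle u,v\rangle.
$$

Then $W$ is supported on edges and $|W|\le d^{O(1)}/p_\beta$. By the Funk–Hecke formula (Dai and Xu, 2013) and integration by parts, its eigenvalue on harmonics of degree $\ell$ is $\lambda_\ell=\int\psi(c)\Phi_c(P_\ell)\,dc$. Lemma 4.2 gives

$$
\lambda_0=\lambda_1=1,\qquad\lambda_\ell\le1-\gamma\quad(\ell\ge2),\qquad\gamma=d^{-3}. \tag{4.1}
$$

**Step 2: The sampled spectrum.** Let $\widehat W=N^{-1}(W(u_i,u_j)\mathbf 1_{i\ne j})$. We show that, with probability tending to one,

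$$
\text{at most }d+1\text{ eigenvalues of }\widehat W\text{ exceed }1-\gamma/2. \tag{4.2}
$$

Put $s=\iint W^2\le d^{O(1)}/p_\beta$. Write $W=W_1+W_2$, where $W_1$ keeps the degrees with $|\lambda_\ell|\ge\eta$. These degrees span a space of dimension $n_1\le s/\eta^2$. Let $\phi(u)$ list the values of an orthonormal basis of that space. The addition formula gives $|\phi(u)|^2=n_1$ and $|W_1|\le s/\eta$.

By the matrix Chernoff inequality (Tropp, 2012), $N^{-1}\sum_i\phi(u_i)\phi(u_i)^\top\preceq(1+\eta)I$, except with probability $n_1e^{-\eta^2N/(3n_1)}=o(1)$. On this event, (4.1) shows that at most $d+1$ eigenvalues of $N^{-1}(W_1(u_i,u_j))$ exceed $(1-\gamma)(1+\eta)$. Deleting the diagonal moves them by at most $s/(\eta N)\le\eta$.

The kernel $W_2$ has operator norm at most $\eta$, squared section norm at most $s$, and supremum at most $d^{O(1)}/(\eta p_\beta)$. By Lemma 3.3, its contribution to $\widehat W$ has expected norm at most $C\eta$. Markov's inequality now proves (4.2).

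**Step 3: One correction step.** We verify (H) for Laplacians, with $Z=Y$, $\nu=\|\cdot\|_{2,\infty}$ and $B=d^{O(1)}$.

Condition on the old layers, with vertex set $I$. We may assume that they satisfy the upper bound in (3.1), since otherwise $\mathcal G$ fails. Let the load have rows $f_i$ with $|f_i|\le1$. Because it comes from a Laplacian,

$$
\sum_{i\in I}\langle f_i,b_0(y_i)\rangle=0\qquad\text{for all }b_0\in\mathcal R. \tag{4.3}
$$

The matrix $\Sigma_i=\int Q(u_i,v)(u_i-v)(u_i-v)^\top d\sigma(v)$ has eigenvalues $\mathbb E(1-\cos t)^2$ and $\mathbb E\sin^2t/(d-1)$, where $t$ is uniform on $\Theta$. Both are at least $cd^{-2}$. Define

$$
a_i(v)=Q(u_i,v)\langle\Sigma_i^{-1}f_i,u_i-v\rangle,\qquad g(v)=\frac1m\sum_{i\in I}a_i(v)(u_i-v).
$$

Then $\int a_i(v)(u_i-v)\,d\sigma(v)=f_i$. By (3.1), $\|g\|_\infty\le d^{O(1)}$.

For $b_0(v)=Lv+z$ in $\mathcal R$, we have $\langle u_i-v,b_0(v)\rangle=\langle u_i-v,b_0(u_i)\rangle$. Together with (4.3), this yields

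$$
\Big|\int\langle g,b_0\rangle\,d\sigma\Big|=\frac1m\Big|\sum_{i\in I}\langle f_i,L(u_i-y_i)\rangle\Big|\le T\varepsilon\|L\|.
$$

Since $\|b_0\|_{L^2}^2=\|L\|_{\mathrm F}^2/d+|z|^2$, the orthogonal projection $g_0$ of $g$ onto $\mathcal R$ satisfies $\|g_0\|_\infty\le d^{O(1)}\varepsilon$.

By Lemma 4.3, the functional $e_b\mapsto\int\langle g-g_0,b\rangle\,d\sigma$ is well defined on a subspace of $L^1(Q\,\sigma\otimes\sigma)$ and has norm at most $d^{O(1)}$. Extend it by the Hahn–Banach theorem and represent it by a bounded function. We may take this function symmetric because $e_b$ is symmetric. We obtain a symmetric $\chi$ with $|\chi|\le d^{O(1)}$ and

$$
\int Q(u,v)\chi(u,v)(u-v)\,d\sigma(v)=g(u)-g_0(u)\quad\text{for almost every }u.
$$

Now expose the new layer $J$. Let $\Delta$ be the admissible Laplacian with weights

$$
\omega_{ij}=\frac{a_i(u_j)}m\quad(i\in I,\ j\in J),\qquad\omega_{jj'}=\frac{Q(u_j,u_{j'})\chi(u_j,u_{j'})}{m-1}\quad(j\ne j'\in J).
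$$

Let $U$ have rows $u_i$. For $i\in I$, the $i$th row of $\Delta U$ has mean $f_i$. For $j\in J$, given $u_j$, the $j$th row has mean $-g(u_j)+(g-g_0)(u_j)=-g_0(u_j)$.

By (B), all rows are within $\eta$ of these means. By (B) and (3.1), the absolute weights at each vertex sum to at most $d^{O(1)}$. These statements fail with probability at most $\xi=2Ne^{-d^4}$. When they hold, $\|\Delta\|\le d^{O(1)}$ and

$$
\|F-\Delta Y\|_{2,\infty}\le\eta+d^{O(1)}\varepsilon\le1/2.
$$

**Step 4: The certificate.** Let $S_0$ be the Laplacian with weights $\widehat W_{ij}$. By (B) and $\lambda_0=1$, we have $\|S_0-(I-\widehat W)\|\le2\eta$.

Write $S_0=\sum_{a\le b}S_{ab}$, where $S_{ab}$ is the Laplacian of the weights between layers $a$ and $b$. Since $\lambda_0=\lambda_1$, we have $\int W(u,v)(u-v)\,d\sigma(v)=0$. Thus (B) gives $\|S_{ab}Y\|_{2,\infty}\le\eta+d^{O(1)}\varepsilon\le2\eta$.

Proposition 3.4 supplies admissible Laplacians $\Delta_{ab}$ with $\Delta_{ab}Y=S_{ab}Y$ and $\|\Delta_{ab}\|\le d^{O(1)}\eta$. The matrix $S=S_0-\sum\Delta_{ab}$ annihilates the $(d+1)$-dimensional space $\operatorname{range}[\mathbf 1,Y]$, and it is within $\gamma/4$ of $I-\widehat W$. By (4.2), all its other eigenvalues are at least $\gamma/4$. The total failure probability tends to zero as $d\to\infty$. ∎

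## 5 Proof of localization at polynomial degree

This section proves Theorem 2.3 and the part of Theorem 2.1 that concerns moderate dimensions.

**Proposition 5.1.** There is an absolute constant $A_1$ such that the conclusions of Theorems 2.1 and 2.3 hold whenever $k\ge C_Dd^{A_1}\log n$.

*Proof.* On the sphere we may assume $\theta\le\sqrt2$, because deleting the longer edges at most halves $k$.

**Step 1: Bounded dimension.** For $d<d_0$ we use the classical argument. Take a maximal $\theta/12$-separated subset of $\mathbb S^d$ or $K^\circ$. It has $O(n)$ elements, and joining those within distance $\theta/4$ gives a connected graph.

The sample points within $\theta/2$ of a net point form a clique. Cliques of joined net points share a ball of radius $\theta/4$, which has probability at least $cp$. By Chernoff's bound, all these balls contain $d+1$ sample points with the required probability. Lemma 3.1(i) finishes this case.

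From now on, $d\ge d_0$ and $\varepsilon=d^{-A_0}$.

**Step 2: Shells on the sphere.** Put $\vartheta=\sqrt{\theta^2+1/d}$, and define $\varphi_0,\beta\le\pi/2$ by

$$
\sin\varphi_0=\theta/\vartheta,\qquad2\sin(\beta/2)=(1-1/d)\vartheta.
$$

Both $\beta$ and $\cos\varphi_0$ are at least $1/(2\sqrt d)$. Given a pole, write points as $x=(\cos\varphi,u\sin\varphi)$ with $u\in\mathbb S^{d-1}$. The *shell* of this pole is the set where $\tan\varphi=\rho\tan\varphi_0$ for some $\rho\in[1-\varepsilon,1]$.

Since $d\varphi/d\rho=\rho^{-1}\sin\varphi\cos\varphi$, the angular width $h$ of the shell satisfies

$$
\varepsilon\sin\varphi_0/(2\sqrt d)\le h\le2\varepsilon\sin\varphi_0.
$$

If two points of the shell have directions at angle at most $\beta$, their distance is at most $\sin\varphi_0\,(2\sin(\beta/2)+2\varepsilon)\le\theta$. They are therefore adjacent.

A cap of angular radius $\alpha\le\pi/2$ in $\mathbb S^d$ has measure between $cd^{-1/2}\sin^d\alpha$ and $Cd^{1/2}\sin^d\alpha$. The shell has measure $\mu\ge c\varepsilon\sin^d\varphi_0$. For $\theta=2\sin(\alpha/2)$, our choice of $\vartheta$ gives $\sin\varphi_0\sin\beta\ge(1-1/d)^2\sin\alpha$. Hence

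$$
\mu p_\beta\ge c\varepsilon p/d. \tag{5.1}
$$

Finally, $x=\cos\varphi\cdot(1,\rho u\tan\varphi_0)$. Suppose that $S$ is given by Proposition 4.1 for points in the shell, and let $E=\operatorname{diag}(\cos\varphi_i)$. Then $E^{-1}SE^{-1}$ is a spherical certificate in the sense of Lemma 3.1(ii). This is the usual projective invariance of stresses (Connelly and Whiteley, 2010).

**Step 3: Shells in a convex body.** Put $R=\theta\sqrt d$ and $2\sin(\beta/2)=(1-1/d)/\sqrt d$. For a center $z$ with $B(z,R)\subset K$, the shell is $\{x:(1-\varepsilon)R\le|x-z|\le R\}$, of width $h=\varepsilon R$.

Again, points of the shell whose directions are within $\beta$ are adjacent. Here $\mu\ge\varepsilon p\,d^{d/2}$ and $\sin\beta\ge(1-1/d)^2/\sqrt d$, so (5.1) holds as well.

**Step 4: One shell is determined.** Put $g=\lfloor k/d^{2A_0+2}\rfloor$, and take $N$ as in Proposition 4.1. By (5.1), $n\mu\ge2gN$. The middle third of the shell has probability at least $c\mu$. Except with probability $2e^{-cg}$, the shell therefore contains $gN$ sample points and its middle third contains $d+1$.

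Condition on which points fall in the shell and on their values of $\rho$. Their directions are independent and uniform. Form $g$ disjoint groups of size $N$. Except with probability $2^{-g}$, some group satisfies the conclusion of Proposition 4.1. That group is determined by Lemma 3.1(ii). Every other point of the shell has at least $d+1$ neighbors in it, so the whole shell is determined.

**Step 5: Gluing.** Take a maximal $h/9$-separated set of poles or of allowed centers. The bounds on $h$ and a volume comparison show that it has at most $n^2e^{d^2}$ elements. With $A_1=2A_0+4$, Step 4 holds for all of their shells with probability at least $1-n^{-D}$.

These shells cover $\mathbb S^d$, respectively $K^\circ$. If two centers are within $h/3$, each shell contains the middle third of the other. This relation connects the net, because the sphere and the convex set of allowed centers are connected. Lemma 3.1(i) completes the proof. ∎

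## 6 Proof of the near-linear bound in large dimension

**Proposition 6.1.** There is an absolute constant $A_2$ such that the conclusion of Theorem 2.1 holds if $d\ge\log^{A_2}n$, $k\ge d\log^{A_2}n$, and $n$ is large in terms of $D$.

Put $r=d+1$, and rescale the points to the sphere $\mathbb S$ of radius $\sqrt r$. We may assume $p\le1/2$. Edges are then the pairs with $s(x,y):=\langle x,y\rangle/\sqrt r\ge a$, where $0\le a\le\sqrt{2\log n}$. Set

$$
\delta=r^{-1/2}+(r/k)^{1/2},\qquad q=\lceil3\log n\rceil.
$$

In this section, $U\lesssim V$ means that, for each $D'$, we have $U\le C_{D'}q^{O(1)}V$ except with probability $n^{-D'}$. The exponent depends on neither $A_2$ nor $D'$. By Markov's inequality, a bound in $L^q$ implies a bound of this kind.

### 6.1 Extrapolating weights

The density $w$ of $s$ is even and log-concave with variance one. Hence $w(a+t)/w(a)\le w(t)/w(0)$ for $t\ge0$, and integration gives $w(a)\ge cp$. The logarithmic derivative of $w$ is $O(\sqrt q)$ on $[a,a+q^{-1/2}]$, so $w\ge cp$ on that interval.

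Multiply a smooth bump on this interval by a quadratic polynomial, chosen so that the product $\psi$ has the same moments of order $0,1,2$ as $w$. After rescaling the interval to $[0,1]$, the required moments are $O(q^2)$. Thus $|\psi|+|\psi'|\lesssim1$.

Put $\kappa=\psi/w$ and $\kappa_0=\kappa-1$, viewed as kernels through $s(x,y)$. Then $\kappa$ is supported on edges, and $|\kappa|+|\kappa'|\lesssim1/p$.

The Funk–Hecke eigenvalues of $\kappa_0$ vanish in degrees $0,1,2$. In particular, $\mathbb E_y[\kappa_0(x,y)yy^\top]=0$. For $\ell\ge3$, Laplace's formula (A.1) in dimension $r$ gives $|P_\ell(t)|\le C(|t|^3+r^{-3/2})$. So the integral operator of $\kappa_0$ has norm $\lesssim r^{-3/2}$.

**Lemma 6.2 (Regularity of the sample).** The following bounds hold uniformly in $y\in\mathbb S$ and in $z_1,\dots,z_n\in\mathbb R^r$. They pass to subsets of the sample.

(i) The set $I_y=\{i:s(x_i,y)\ge a\}$ satisfies $|I_y|+\|X_{I_y}\|^2\lesssim k$.

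(ii) $\mathbb E_y\big(\sum_i\kappa_0(x_i,y)\langle z_i,y\rangle\big)^2\lesssim(n\delta^2/r)\sum_i|z_i|^2$.

*Proof.* By (3.1), $|I_y|\le2k$ for all $y$. For a fixed set $I$, we have $\|X_I\|\le C(\sqrt{|I|}+\sqrt r+t)$ except with probability $2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1). A union bound over sets of size at most $2k$ proves (i).

Define $\Psi_x:\mathbb R^r\to L^2(\mathbb S)$ by $\Psi_xz=\kappa_0(x,\cdot)\langle z,\cdot\rangle$. Hölder's inequality and $\|\langle z,y\rangle\|_{L^q}\le\sqrt q\,|z|$ give $\|\Psi_x\|^2\lesssim1/p$. For a unit vector $\phi\in L^2(\mathbb S)$,

$$
\mathbb E_x|\Psi_x^*\phi|^2=\mathbb E_x\big|\mathbb E_y[\kappa_0(x,y)\phi(y)y]\big|^2\lesssim r^{-3}\cdot r.
$$

Lemma 3.2 gives $\|\sum_i\Psi_{x_i}\Psi_{x_i}^*\|\lesssim n/r^2+1/p\le n\delta^2/r$, which is (ii). ∎

**Lemma 6.3 (A fresh batch).** Fix a matrix $X$ of at most $n$ points that satisfy Lemma 6.2, and fix vectors $|f_i|\le1$. Let $Y$ list at most $n$ independent uniform points of $\mathbb S$, and put $H_{ij}=\kappa_0(x_i,y_j)\langle f_i,y_j\rangle$. Then

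$$
\sqrt r\,\|H\|+\|HY\|_{2,\infty}+\|H^\top X\|_{2,\infty}\lesssim n\delta.
$$

*Proof.* **Step 1: The operator norm.** The columns of $H$ are independent. By Lemma 6.2(ii), their second-moment matrix has norm $\lesssim n\delta^2/r$. By Lemma 6.2(i), their squared norms are $\lesssim(n/p)\max_i\langle f_i,y_j\rangle^2$. Lemma 3.2 gives $\|H\|^2\lesssim n^2\delta^2/r$.

**Step 2: The old rows.** The $i$th row of $HY$ is $\big(\sum_j\kappa_0(x_i,y_j)y_jy_j^\top\big)f_i$. The matrices in this sum are independent and centered. Their norms and the norms of their second moments are $\lesssim r/p$. The matrix Bernstein inequality (Tropp, 2012) bounds the sum by $\lesssim\sqrt{nr/p}+r/p\lesssim n\delta$.

**Step 3: The new rows.** The $j$th row of $H^\top X$ is $L(y_j)y_j$, where

$$
L(y)=\sum_i\kappa_0(x_i,y)\,x_if_i^\top.
$$

Applying Lemma 6.2(ii) to each coordinate gives $\mathbb E|L(y)y|^2\lesssim n^2\delta^2$.

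Next take $z_i=c_ie_b$ in that lemma and sum over $b$. Since $|y|^2=r$, we get $\mathbb E(\sum_ic_i\kappa_0(x_i,y))^2\lesssim(n\delta^2/r)\sum_ic_i^2$. Applying this to each entry gives $\mathbb E\|L(y)\|_{\mathrm F}^2\lesssim n^2\delta^2$.

For a unit tangent vector $v$ and any $z$, Lemma 6.2(i) gives

$$
|(\partial_vL)z|=r^{-1/2}\Big|\sum_{i\in I_y}\kappa'(s(x_i,y))\langle x_i,v\rangle\langle f_i,z\rangle x_i\Big|\lesssim n\delta\max_i|\langle f_i,z\rangle|.
$$

The logarithmic Sobolev constant of $\mathbb S$ is bounded. Hence $\|\phi\|_{L^q}\le\|\phi\|_{L^2}+C\sqrt q\,\|\nabla\phi\|_{L^q}$ for Lipschitz $\phi$ (Aida and Stroock, 1994).

Taking $\phi=\|L(y)\|$ shows that $\|L(y)\|\lesssim n\delta$ in $L^q$. The gradient of $|L(y)y|$ is at most $\|L(y)\|+\sup_v|(\partial_vL)y|$, which is therefore $\lesssim n\delta$ in $L^q$. A second application gives $|L(y)y|\lesssim n\delta$ in $L^q$. ∎

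### 6.2 The certificate

*Proof of Proposition 6.1.* Use $T=\lceil20\log n\rceil$ layers of a common even size $m$, and split each into two halves. By (3.1), every vertex has at least $r$ neighbors in the union of the layers. The fewer than $2T$ leftover vertices can thus be added at the end by Lemma 3.1(i), and we discard them.

Let $\mathcal G$ be the event that Lemma 6.2 holds and that the empirical second-moment matrix of each half-layer is within $\lesssim\delta$ of the identity. The latter bound follows from Vershynin (2018, Theorem 4.6.1). Submatrices of $X$ are padded with zero rows. Put $\mathbf K=(\kappa(x_i,x_j))$ and

$$
\nu(F)=\max\{\|F\|_{2,\infty}/\sqrt r,\ \|F\|/\sqrt n\}.
$$

**Step 1: One correction step.** We verify (H) for symmetric matrices. Let $\nu(F)=1$. The matrix $V=X^\top F$ is symmetric, depends only on the old layers, and has norm $\lesssim n$.

Let $X_1,X_2$ be the halves of the new layer, of size $m'=m/2$. Put $\Sigma_b=X_b^\top X_b/m'$ and $F_b=F-X_bV/m'$, so that $\nu(F_b)\lesssim1$. Define

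$$
R=(F_2X_1^\top+X_2F^\top)/m'.
$$

Then $\|R\|\lesssim1$, and direct multiplication gives

$$
F-RX=F_2(I-\Sigma_1),\qquad F-R^\top X=F_1(I-\Sigma_2).
$$

Both right-hand sides have $\nu$-norm $\lesssim\delta$.

The matrix $F_2$ is independent of $X_1$, and $F$ is independent of $X_2$. Apply Lemma 6.3 to the first term of $R$ and to the transpose of the second. For $E=\mathbf K\circ R-R$, we obtain

$$
\|E\|+\nu(EX)+\nu(E^\top X)\lesssim\delta.
$$

The symmetric part $\Delta$ of $\mathbf K\circ R$ is admissible, with $\|\Delta\|\lesssim1$ and $\nu(F-\Delta X)\lesssim\delta$. For large $A_2$, this proves (H) with $B\lesssim1$.

**Step 2: The approximate stress.** For distinct layers $a,b$, with coordinate projections $I_a,I_b$ and point matrices $X_a,X_b$, let

$$
S_{ab}=I_a+I_b-\mathbf K\circ(X_aX_b^\top+X_bX_a^\top)/m.
$$

Apply Lemma 6.3 with $f_i=x_i/\sqrt r$. It shows that replacing $\mathbf K$ by the all-ones matrix changes $S_{ab}$ by $\lesssim\delta$ in norm, and changes $S_{ab}X$ by $\lesssim\delta$ in $\nu$. With the second-moment bounds in $\mathcal G$, this gives $\nu(S_{ab}X)\lesssim\delta$.

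Proposition 3.4 supplies admissible $\Delta_{ab}$ with $\Delta_{ab}X=S_{ab}X$ and $\|\Delta_{ab}\|\lesssim\delta$. Thus $S=\sum_{a<b}(S_{ab}-\Delta_{ab})$ satisfies $SX=0$ and is within $\lesssim\delta$ of

$$
(T-1)I+\frac1m\sum_aX_aX_a^\top-\frac1mXX^\top.
$$

So $S$ is positive definite on the orthogonal complement of $\operatorname{range}X$. Lemma 3.1(ii) concludes the proof. ∎

*Proof of Theorem 2.1.* Take $A=A_1A_2$. Since $k\le n$, a large $C_D$ forces $n$ to be large. If $d\ge\log^{A_2}n$, apply Proposition 6.1. Otherwise $d\le\min\{d,\log n\}^{A_2}$, and Proposition 5.1 applies. ∎

## 7 Proof of the lower bound

*Proof of Theorem 2.2.* Put $L=\log n$. Enlarging $\theta$ only adds constraints, so we may assume $k=cdL\le n^{1/10}$. Edges are the pairs with $\langle x_i,x_j\rangle\ge\tau$, where $\tau=1-\theta^2/2$. Let $E$ have entries $\langle x_i,x_j\rangle-\tau$ on edges and zero elsewhere.

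Set $b=\sqrt{8L/d}$. The inner product has density proportional to $(1-t^2)^{(d-2)/2}$. It exceeds $b$ with probability at most $n^{-4}$, and exceeds $\sqrt{L/d}$ with probability at least $n^{-0.7}$. Hence $\sqrt{L/d}\le\tau\le b$. With probability $1-O(1/n)$, all inner products of distinct points are at most $b$ and all degrees are at most $2k$.

**Step 1: The rows of $E$ are short.** Condition on $x_i$ and on its set of neighbors. The entries $E_{ij}$ over these neighbors are independent, with $\mathbb P(E_{ij}>t)\le e^{-(d-2)\tau t}$.

A vector of at most $2k$ independent standard exponential variables has norm $O(\sqrt k+L)$, except with probability $n^{-2}$. To see this, write each variable as half the sum of two squared Gaussians and use Gaussian concentration for the $\ell_4$ norm. Consequently, for all $i$,

$$
\sum_jE_{ij}^2=O\Big(\frac{k+L^2}{dL}\Big)\le\frac1{16},
$$

provided that $c$ is small and $C$ is large.

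**Step 2: Few edges lie in triangles.** Project the neighbors of $i$ onto $x_i^\perp$ and normalize. The resulting directions are independent and uniform. If two neighbors are adjacent, their directions have inner product at least $\tau-b^2\ge0.9\tau$.

For a given pair, this last event has probability at most $n^{-0.4}$. By rotation invariance, these events are independent along the edges of a forest. So they occur on some forest with $11$ edges with probability at most $(4k^2n^{-0.4})^{11}=O(n^{-2})$. Hence, with probability $1-O(1/n)$, each vertex meets at most $20$ edges that lie in triangles.

**Step 3: A second solution.** Write $E=E_1+E_2$, where $E_2$ is the part on edges that lie in triangles. For large $C$ we have $\tau\le20b\le1/8$, so $E_2+I/8\succeq0$ by diagonal dominance. The matrix $E_1^2$ vanishes on every edge.

We square a local matrix, as in semidefinite arguments for cuts in triangle-free graphs (Carlson et al., 2021). Put

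$$
M_0=\tau\mathbf 1\mathbf 1^\top+(I/2+E_1)^2+(E_2+I/8).
$$

This matrix is positive semidefinite and has the measured values on all edges. Its diagonal entries are at most $3/4$. Raising them to one gives a solution $M\succeq I/4$ of (2.1). Entries between vertices at graph distance greater than two equal $\tau$, and there are at most $n(1+2k+4k^2)\le n^{5/4}$ other entries. ∎

## Appendix A The tangent-line inequality

We use Laplace's formula (see Dai and Xu, 2013). If $\zeta$ is a coordinate of a uniform point of $\mathbb S^{d-2}$, then

$$
P_\ell(c)=\mathbb EZ^\ell,\qquad Z=c+i\sqrt{1-c^2}\,\zeta,\qquad|Z|\le1. \tag{A.1}
$$

*Proof of Lemma 4.2.* **Step 1: The case $c\le1/2$.** Differentiating (A.1) gives

$$
|\Phi_c(P_\ell)|\le\mathbb E\Big[|Z|^\ell+\ell|Z|^{\ell-1}(1-c)\sqrt{1+\zeta^2}\Big].
$$

For $x\in[0,1]$ and $\ell\ge2$, we have $x^\ell+\ell x^{\ell-1}(1-x)\le1-(1-x)^2$. If $|\zeta|\le0.01$, then $|Z|\le0.51$ and $(1-c)\sqrt{1+\zeta^2}\le1.03(1-|Z|)$. The integrand is then at most $0.8$.

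In general, $\ell x^{\ell-1}\le1/(1-x)$ bounds the integrand by $6/(1-\zeta^2)$. The density of $\zeta$ is proportional to $(1-\zeta^2)^{(d-4)/2}$, so the contribution of $|\zeta|>0.01$ tends to zero as $d\to\infty$. Thus $\Phi_c(P_\ell)\le0.9$.

**Step 2: The case $c\ge1/2$ on $\mathbb S^3$.** Write $c=\cos t$ with $0<t\le\pi/3$. The normalized polynomials of $\mathbb S^3$ are $U_j(c)=\sin(mt)/(m\sin t)$, where $m=j+1$. Let $j\ge2$.

If $mt\le\pi$, all roots $c_1,\dots,c_j$ of $U_j$ lie in $[-1,c]$. Then $z\mapsto U_j(c+(1-c)z)$ is the generating function of a sum of $j$ independent Bernoulli variables, with parameters $(1-c)/(1-c_i)\ge(1-c)/2$. The number $\Phi_c(U_j)$ is the probability that this sum is at most one. It is therefore at most $1-(1-c)^2/4$.

If $mt>\pi$, we use the identity

$$
\Phi_c(U_j)=\frac{(1+2c)U_j(c)-\cos mt}{1+c}.
$$

For $mt\le2\pi$, we have $U_j(c)\le0$. For $mt>2\pi$, the inequality $(1+2\cos t)t\le3\sin t$ gives $(1+2c)U_j(c)\le3/(2\pi)$. In either case, $\Phi_c(U_j)\le0.99$.

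Hence $\Phi_c(U_j)\le1-(1-c)^2/25$ for all $j\ge2$.

**Step 3: Passage to dimension $d$.** The polynomial $P_\ell$ is positive definite on $\mathbb S^3\subset\mathbb S^{d-1}$. By Schoenberg (1942), it is a convex combination $\sum_j\pi_jU_j$.

Put $\pi_*=\pi_0+\pi_1$. By (A.1), $P_\ell(1/2)\le\mathbb E|Z|^2\le1/3$. On the other hand, $P_\ell(1/2)\ge\pi_*/2-(1-\pi_*)$. So $1-\pi_*\ge1/9$, and Step 2 gives the lemma. ∎

## Appendix B The Korn inequality

*Proof of Lemma 4.3.* **Step 1: A great circle.** Parametrize a great circle by $\mathbf n(\varphi)=(\cos\varphi,\sin\varphi)$. On this circle, $e_b$ depends only on the projection of $b$ to its plane. Let $a(\varphi)$ be that projection rotated through the angle $-(\varphi+\pi)/2$. Then

$$
e_b(\mathbf n(\varphi),\mathbf n(\psi))=2\sin\tfrac{\psi-\varphi}2\;g(\varphi,\psi),\qquad g(\varphi,\psi)=\langle a(\psi),\mathbf n(\tfrac\varphi2)\rangle-\langle a(\varphi),\mathbf n(\tfrac\psi2)\rangle.
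$$

Put $\mathcal E=\int_0^{2\pi}\int_\Theta|g(\varphi,\varphi+t)|\,dt\,d\varphi$ and $h=|\Theta|/2\ge cd^{-3/2}$.

Let $I$ be an interval of length $h$, and let $J$ be its translate by the midpoint of $\Theta$. Then $\psi-\varphi\in\Theta$ on $I\times J$. The matrix $\int_J\mathbf n(\psi/2)\mathbf n(\psi/2)^\top d\psi$ has smallest eigenvalue at least $ch^3$. Multiply $g$ by $\mathbf n(\psi/2)$, integrate over $J$, and solve for $a(\varphi)$. This gives a $2\times2$ matrix $L_I$ with

$$
\int_I|a(\varphi)-L_I\mathbf n(\varphi/2)|\,d\varphi\le Ch^{-3}\mathcal E.
$$

If $I$ and $I'$ overlap in length $h/2$, the same eigenvalue bound gives $\|L_I-L_{I'}\|\le Ch^{-6}\mathcal E$. Chaining $O(1/h)$ intervals, we find one matrix $L$ with

$$
\int_0^{3\pi}|a(\varphi)-L\mathbf n(\varphi/2)|\,d\varphi\le d^{O(1)}\mathcal E.
$$

For the field $a=L\mathbf n(\cdot/2)$, we have $g(\varphi,\varphi+t)=\lambda\sin(t/2)$ with $\lambda=L_{12}-L_{21}$. Therefore, for every $t\in[0,\pi]$,

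$$
\int_0^{2\pi}|g(\varphi,\varphi+t)-\lambda\sin(t/2)|\,d\varphi\le d^{O(1)}\mathcal E.
$$

On $\Theta$ we have $\sin(t/2)\ge cd^{-1/2}$, so integrating over $t\in\Theta$ gives $|\lambda|\le d^{O(1)}\mathcal E$. It follows that the mean of $|e_b|$ over pairs of the circle at any fixed angle is at most $d^{O(1)}$ times its mean over pairs with angle in $\Theta$.

**Step 2: Averaging.** By Fubini's theorem, $b$ is integrable on almost every great circle. Average Step 1 over a uniformly random great circle, and then over the law of the angle between two independent points. This gives

$$
\iint|e_b|\,d\sigma\,d\sigma\le d^{O(1)}\iint Q\,|e_b|\,d\sigma\,d\sigma. \tag{B.1}
$$

**Step 3: All pairs.** Put $G=\int v\,b(v)^\top d\sigma(v)$ and $z=\int\langle b(v),v\rangle v\,d\sigma(v)$. Expanding $e_b$ gives

$$
\int e_b(u,v)\,v\,d\sigma(v)=-\frac{b(u)}d-Gu+z,\qquad\iint e_b(u,v)\,vu^\top d\sigma\,d\sigma=-\frac{G+G^\top}d.
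$$

Hence the rigid field $b_0(u)=d\cdot z-\frac d2(G-G^\top)u$ satisfies $\|b-b_0\|_{L^1}\le(d+d^2/2)\iint|e_b|\,d\sigma\,d\sigma$. Combining this with (B.1) proves the lemma. ∎
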